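\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remm}{Remark}

\newenvironment{proof}[1][Proof]{\noindent {\em #1.}}{\hfill $\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Differential positivity on closed manifolds: every plane field is a limit of dominant bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

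\begin{abstract}
Every continuous field of $k$-planes on a closed $n$-manifold, $0<k<n$, is a uniform limit of dominant bundles of Morse-Smale flows with a global dominated splitting. The same holds for flags of plane fields. In particular, a closed connected manifold carries a strictly differentially positive system if and only if its Euler characteristic is zero. In dimension at least three, it then also carries one with a strange attractor. The vector field near a normally hyperbolic attractor without fixed points extends to a globally dominated system of the same rank exactly when the tangent bundle of the attractor extends as a plane field.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A linear system $\dot x=Ax$ is strictly positive when its flow sends the rays of a cone into the interior of that cone. By the Perron-Frobenius theorem, the rays then converge to a dominant eigenvector $\mathbf{w}$. The inverse problem is trivial: any unit vector $\mathbf{w}$ is dominant for $A=\mathbf{w}\mathbf{w}^T$.

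\emph{Differential positivity} \cite{FS16} asks the linearization of a nonlinear system to contract a field of cones. The eigenvector becomes the Perron-Frobenius vector field. Cones of higher rank \cite{FS19,MS18} replace it by a dominant field of planes. A main motivation is to carry the theory of monotone systems to nonlinear state spaces, and much of the literature deduces the asymptotic behavior from a given contracted cone field \cite{FS16,MS18,NWZ24}.

Forni, Mauroy and Sepulchre \cite{FMS15} go in the opposite direction. They construct a contracted cone field on the basin of any one-dimensional normally hyperbolic attractor. Their construction stops at the boundary of the basin, and their example of a homoclinic loop shows that continuity of the Perron-Frobenius vector field is a real constraint. This raises the question of how strong the constraint is on a whole state space. Which manifolds carry a strictly differentially positive system? Which Perron-Frobenius vector fields occur, and which attractors?

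On a closed manifold the Perron-Frobenius vector field has no zero, so the Euler characteristic must vanish. One might expect further obstructions. A contracted cone field gives an invariant splitting of the tangent bundle, and such splittings restrict the topology severely when their extreme summands are contracted and expanded \cite{HP18}. For instance, the three-sphere has no partially hyperbolic diffeomorphism with three invariant bundles \cite{BI08}. We show that differential positivity has no further obstruction.

\begin{thm}
\label{thm:intro}
A closed connected Riemannian manifold of dimension at least two carries a strictly differentially positive system if and only if its Euler characteristic is zero. In that case, every continuous unit vector field is a uniform limit of Perron-Frobenius vector fields of such systems.
\end{thm}

Theorem \ref{thm:main} gives the result for every rank, and for several ranks at once. It implies that \emph{every splitting of the tangent bundle of a closed manifold is homotopic to a dominated splitting of a flow}. Theorem \ref{thm:extension} is a relative version. It provides a global counterpart of the converse theorem of \cite{FMS15} for attractors without fixed points, when the vector field may be changed away from the attractor. The question of strange attractors is left open in \cite{FMS15}. We deduce that they occur on every closed connected manifold of dimension at least three on which strict differential positivity is possible at all.

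The proof triangulates the manifold and puts an explicit flow on each simplex. This flow keeps a field of planes uniformly transverse to any given subspace in general position. It has no spectral gap of the required rank at most of its fixed points, but a gap can be opened there without losing transversality.

Section \ref{sec:domination} relates cone fields to dominated splittings. Section \ref{sec:model} studies the flow on a simplex, and Section \ref{sec:cells} prepares the triangulation. Section \ref{sec:main} states and proves the main results. Section \ref{sec:attractors} applies them to limit cycles and strange attractors, and Section \ref{sec:why} explains why approximation cannot be replaced by equality.

\section{Differential positivity and dominated splittings}
\label{sec:domination}

\subsection{Definitions}

Throughout, $\calX$ is a closed connected Riemannian manifold of dimension $n\geq2$, and smooth means $C^\infty$. The flow of a smooth system $\dot x=f(x)$ is $\psi^t$, and its differential is $\partial\psi^t$. An \emph{attractor} is a set $\calA=\bigcap_{t\geq0}\psi^t(\calU)$, where $\calU$ is a compact domain with smooth boundary along which $f$ points strictly inward. We call $\calU$ a trapping neighborhood.

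Let $\calK(x)\subset T_x\calX$ be a continuous field of closed, convex, pointed and solid cones. Following \cite{FS16,FMS15}, the system is \emph{strictly differentially positive} if $\partial\psi^t\calK\subseteq\calK$ for all $t\geq0$, and $\partial\psi^t\calK\subseteq\calR$ for all $t$ beyond some $T>0$. Here $\calR\subset\mathrm{int}\,\calK\cup\{0\}$ is a second cone field, and the pairs $(\calK(x),\calR(x))$ are required to be linearly isomorphic to each other.

\begin{defi}
Let $0<k<n$. A dominated splitting of rank $k$ over a compact invariant set $\calA$ is a continuous invariant splitting $T_x\calX=W(x)\oplus N(x)$, $x\in\calA$, with $\dim W=k$, such that for some $T>0$
\[
|\partial\psi^T(x)u|\geq4\,|\partial\psi^T(x)v|
\]
for all $x\in\calA$ and all unit vectors $u\in W(x)$, $v\in N(x)$. We call $W$ the dominant bundle. The splitting is global if $\calA=\calX$.
\end{defi}

A dominated splitting of given rank is unique, and splittings of different ranks are nested. A global one persists under $C^1$ perturbations and varies continuously. A strictly contracted cone field yields a dominated splitting. For these facts see \cite[Appendix B]{BDV05} and \cite{Sam14}.

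\subsection{A criterion along single trajectories}

Given a smooth function $\lambda:\calX\to\R$, define the rescaled linearization
\[
\Psi^t(x):=\exp\Big(-\int_0^t\lambda(\psi^{t'}(x))\,dt'\Big)\,\partial\psi^t(x)\,.
\]
The next lemma is a form of the criterion of Sacker and Sell \cite{SS74}, with quadratic forms as in \cite{Lew80}. Its hypotheses involve no uniformity.

\begin{lem}
\label{lem:criterion}
Let $\calA$ be a compact invariant set. For $x\in\calA$, let $W(x)$ and $N(x)$ be the spaces of vectors $u$ such that $\Psi^tu\to0$ as $t\to-\infty$ and as $t\to+\infty$, respectively. Suppose that $\dim W(x)\geq k$ and $\dim N(x)\geq n-k$ on $\calA$, and that no nonzero vector over $\calA$ has a bounded orbit $\{\Psi^tu:t\in\R\}$.

Then $W\oplus N$ is a dominated splitting of rank $k$. Moreover, there is a smooth field of quadratic forms $Q$ on $\calX$, positive on $W$ and negative on $N$, whose derivative along $\Psi$ satisfies $\dot Q(u)\geq2|u|^2$ over $\calA$. Conversely, every dominated splitting arises in this way for some $\lambda$.
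\end{lem}

\begin{proof}
There is $T>0$ such that $\max(|\Psi^Tu|,|\Psi^{-T}u|)\geq2|u|$ for all $u$ over $\calA$. Otherwise, take unit vectors $u_T$ with $|\Psi^{\pm T}u_T|<2$ and $T\to\infty$. Let $M_T$ be the maximum of $|\Psi^tu_T|$ on $[-T,T]$, attained at $t_T$. If $M_T$ is bounded along a subsequence, a limit of $u_T$ has a bounded orbit. If $M_T\to\infty$, then $T-|t_T|\to\infty$, and a limit of $\Psi^{t_T}u_T/M_T$ has a bounded orbit. Both are excluded.

Set $Q(u):=\int_0^T(|\Psi^tu|^2-|\Psi^{-t}u|^2)\,dt$. Then
\[
\dot Q(u)=|\Psi^Tu|^2+|\Psi^{-T}u|^2-2|u|^2\geq2|u|^2\,.
\]
Integration over half-lines gives $Q\geq c|u|^2$ on $W$ and $Q\leq-c|u|^2$ on $N$, for some $c>0$. Hence $W$ and $N$ are complementary. Since $|Q|=O(|u|^2)$, the form $Q$ grows exponentially on $W$ and decays exponentially on $N$, uniformly in $x$. These estimates give domination. They also show that $W$ and $N$ are closed subsets of $T\calX$, hence continuous.

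For the converse, put $\lambda_0:=T^{-1}\log(2\|\partial\psi^T|_N\|)$ on $\calA$. Cut $[0,t]$ into intervals of length $T$ starting at $t'\in[0,T]$, and average over $t'$. This gives
\[
\log\|\partial\psi^t|_N\|\leq\int_0^t\lambda_0-\frac tT\log2+O(1)\,.
\]
In the same way, the logarithm of the least expansion on $W$ is at least $\int_0^t\lambda_0+\frac tT\log2-O(1)$. Any smooth $\lambda$ close enough to $\lambda_0$ on $\calA$ will do.
\end{proof}

\begin{remm}
\label{rem:cone}
If $\calA=\calX$, the smooth rank $k$ cone field $\{Q\geq0\}$ is strictly contracted for all $t>0$. Suppose that $k=1$ and that $W$ is oriented. Let $\calK$ be the convex half of $\{Q\geq0\}$ that contains the positive direction of $W$. Reversing the sign of $Q$ on the $Q$-orthogonal complement of a smooth positive line field gives a Riemannian metric $|\cdot|_*$. By compactness, $\partial\psi^1\calK\subseteq\calR:=\calK\cap\{Q\geq c|\cdot|_*^2\}$ for small $c>0$. Thus the system is strictly differentially positive. Iterated cones shrink to $W$, so the Perron-Frobenius vector field is the positive unit section of $W$.
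\end{remm}

\begin{remm}
\label{rem:basin}
If $\calA$ is an attractor, then on a small trapping neighborhood $Q$ keeps its signature and $\dot Q\geq|u|^2$. There, let $N(x)$ be the set of vectors with $Q(\Psi^tu)\leq0$ for all $t\geq0$. As in the proof above, these vectors decay exponentially, while all others have unbounded forward orbits. So $N(x)$ is a subspace on which $Q$ is negative. It contains any limit, as $t\to\infty$, of preimages of negative $(n-k)$-planes at $\psi^t(x)$, and it is defined by a closed condition. Therefore $N$ extends to a continuous forward invariant bundle on the neighborhood.
\end{remm}

\section{A flow on a simplex}
\label{sec:model}

\subsection{The model}

A \emph{cell} in $\R^n$ is either a simplex or a \emph{prism}, that is, the sum of a simplex and a ray $\R_{\geq0}\ee$ not parallel to it. Prisms serve only to connect the construction to a given attractor. A reader interested in Theorems \ref{thm:intro} and \ref{thm:main} may ignore them.

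Points of a cell $\sigma$ are written
\[
z=\sum_vp_v\,v+s\,\ee\,,\qquad p_v\geq0\,,\quad\sum_vp_v=1\,,\quad s\geq0\,,
\]
where $v$ runs over the vertices and $s=0$ on a simplex. Let $T_\sigma$ be the linear space parallel to $\sigma$, and $\sigma^\circ$ the relative interior. The \emph{center} $c_\sigma$ is the point where all $p_v$ are equal, with $s=1$ for a prism. The model vector field $X$ is
\begin{equation}
\label{eq:model}
\dot p_v=\beta(s)\Big(\frac{p_v^2}{|p|^2}-p_v\Big)\,,\qquad\dot s=g(s)\,,\qquad|p|^2:=\sum_vp_v^2\,.
\end{equation}
The smooth function $\beta\geq0$ equals $1$ for $s\leq4$ and $0$ for $s\geq5$. The smooth function $g$ equals $s^2-s$ for $s\leq2$, is positive for $s\geq2$, and equals a large constant $\bar g$ for $s\geq5/2$. Every face is invariant, and $X$ restricts on it to the model field of that face.

Put $m:=|p|^{-2}\sum_vp_v^2v$. Let $y(s):=1-1/s$ on $(0,2]$, extended to $s>2$ by the equation $y'g=y$. Let $\gamma:=1/y'$, so that $\gamma(s)=s^2$ for $s\leq2$. Define
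\[
C(z):=\sum_vp_v^2\,(v-m)(v-m)^T+\gamma(s)\,\ee\,\ee^T\,.
\]
This symmetric matrix is continuous in $z$ and compatible with passing to faces. For $z\in\sigma^\circ$ it has range $T_\sigma$ and kernel $T_\sigma^\perp$.

\begin{lem}
\label{lem:model}
The function $V:=|p|^2+(s-1)^2$ satisfies $\dot V>0$ except at the centers of cells. In the region $s<4$ the following hold.
\begin{itemize}
\item[(i)] Every trajectory $z(t)$ in $\sigma^\circ$ tends to $c_\sigma$ as $t\to-\infty$, and the Jacobian of $X|_\sigma$ at $c_\sigma$ is the identity.
\item[(ii)] For every $\xi\in\R^n$, the vector $e^tC(z(t))\xi$ solves the linearization of $X|_\sigma$ along $z(t)$.
\item[(iii)] Let $z\in\sigma^\circ$, and let $A$ be the Jacobian of $X$ at $z$, computed in any $n$-cell having $\sigma$ as a face. Then
\begin{equation}
\label{eq:jac}
(A+I)\,\R^n\subseteq T_\sigma\,,\qquad A|_{T_\sigma}=\partial(X|_\sigma)(z)\,.
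\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
We have $\frac12\dot V=\beta\,(|p|^{-2}\sum p_v^3-|p|^2)+(s-1)g(s)$. By the Cauchy-Schwarz inequality the bracket is nonnegative, and it vanishes only if the nonzero $p_v$ are equal. The last term is positive unless $s\in\{0,1\}$.

The functions $y_v:=-1/p_v$ satisfy $\dot y_v=y_v+|p|^{-2}$. Fix a vertex $v_0$. The differences $y_v-y_{v_0}$, together with $y(s)$ for a prism, are local coordinates on $\sigma^\circ$, and the flow multiplies them by $e^t$. This gives (i).

The vector $C(z)\xi$ has components $\delta p_v=p_v^2\langle\xi,v-m\rangle$ and $\delta s=\gamma(s)\langle\xi,\ee\rangle$. In the new coordinates its components are the constants $\langle\xi,v-v_0\rangle$ and $\langle\xi,\ee\rangle$. This gives (ii).

Finally, $X(z)=m+(g(s)+s)\ee-z$. Hence
\[
A+I=\sum_vv\otimes d(p_v^2/|p|^2)+(g'(s)+1)\,\ee\otimes ds\,.
\]
The differentials in the sum add up to zero, and each vanishes where its $p_v$ does. The last term vanishes at $s=0$. This gives (iii).
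\end{proof}

On a simplex, \eqref{eq:model} is the reversed Newton flow of the logarithmic barrier, and the linearizing coordinates are the Legendre coordinates of Bayer and Lagarias \cite{BL89}.

\subsection{Admissible planes}

Consider a locally finite decomposition of $\R^n$ into cells that meet along common faces, with the same $\ee$ for all prisms. Then $X$ is locally Lipschitz. Let $H$ be a subspace of codimension $k$, and $\pi$ the orthogonal projection onto $H^\perp$. We assume \emph{general position}: for some $L\geq1$,
\begin{equation}
\label{eq:general}
|u|\leq L\,|\pi u|\qquad\text{for all }u\in T_\sigma\text{ and all cells with }\dim\sigma\leq k\,.
\end{equation}
The next lemma is a version of the uniform bound on scaled projections \cite{Ste89,Tod90}.

\begin{lem}
\label{lem:slope}
For $z\in\sigma^\circ$, the space $C(z)H^\perp$ has dimension $\min(k,\dim\sigma)$, and its vectors satisfy $|u|\leq L|\pi u|$.
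\end{lem}

\begin{proof}
If $\dim\sigma\leq k$, then $T_\sigma\cap H=0$, so $C(z)H^\perp=T_\sigma$. If $\dim\sigma\geq k$, then \eqref{eq:general} for a $k$-face gives $T_\sigma+H=\R^n$, so $C(z)$ is injective on $H^\perp$.

Let $u=C(z)\xi$ with $\xi\in H^\perp$. Write vectors of $T_\sigma$ as $w=\sum w_vv+w_\ee\ee$ with $\sum w_v=0$. Put $a_v:=\langle\xi,v-m\rangle$ and $a_\ee:=\langle\xi,\ee\rangle$. Consider the polyhedron of those $w\in T_\sigma$ for which $\pi w=\pi u$ and each coordinate $w_j$ is zero or has the sign of $a_j$. It contains $u$. It is bounded, because $\sum_ja_jw_j=\langle\xi,w\rangle=\langle\xi,u\rangle$ on it.

Apart from the sign conditions, the coordinates are subject to $k+1$ equations. So an extreme point $w$ has at most $k+1$ nonzero coordinates, and is parallel to a face of dimension at most $k$. Thus $|w|\leq L|\pi u|$ at every extreme point, and by convexity at $u$.
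\end{proof}

For a subspace $P$, let $J(P)\in[0,1]$ be the factor by which $\pi$ multiplies volume on $P$, with $J(\{0\})=1$.

\begin{defi}
A $k$-plane $P$ is admissible at $z$ if $C(z)H^\perp\subseteq P$ and $J(P)\geq L^{-k}$. The set of planes admissible at $c_\sigma$ is $\calP_\sigma$.
\end{defi}

Admissibility is a closed condition on $(z,P)$. The set $\calP_\sigma$ contains
\[
W_\sigma:=C(c_\sigma)H^\perp+(T_\sigma+H)^\perp\,.
\]
If $\dim\sigma\geq k$, then $\calP_\sigma=\{W_\sigma\}$ and $W_\sigma\subseteq T_\sigma$. If $\dim\sigma<k$, then $W_\sigma^\perp=T_\sigma^\perp\cap(T_\sigma+H)$. In this case the $k$-planes $P\supset T_\sigma$ transverse to $H$ are the graphs of the linear maps $G:W_\sigma\to W_\sigma^\perp$ that vanish on $T_\sigma$. The orthogonal decomposition $H^\perp=\pi T_\sigma\oplus(T_\sigma+H)^\perp$ gives
\begin{equation}
\label{eq:graph}
J(P)=J(T_\sigma)\,\det(I+G^TG)^{-1/2}\,.
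\end{equation}

Let $\calZ_\sigma$ be the space of matrices $S$ with $S\R^n\subseteq T_\sigma\subseteq\ker S$. We call $I+S$ a \emph{shear}. Its inverse is $I-S$. Shears fix every plane of $\calP_\sigma$, since such a plane contains $T_\sigma$ or is contained in it.

\begin{lem}
\label{lem:along}
Let $z(t)$, $t\leq0$, be a trajectory in $\sigma^\circ$ with $s<4$. Let $A(t)$ be bounded and measurable, and satisfy \eqref{eq:jac} at $z(t)$ for almost every $t$. Let $P(t)$ be a $k$-plane transported by $\dot u=A(t)u$. If $\dist(P(t),\calP_\sigma)\to0$ as $t\to-\infty$, then $P(0)$ is admissible at $z(0)$.
\end{lem}

\begin{proof}
In the decomposition $T_\sigma\oplus T_\sigma^\perp$,
\[
A(t)=\begin{pmatrix}A_1(t)&Z(t)\\0&-I\end{pmatrix},\qquad A_1(t)\to I\quad\text{as }t\to-\infty\,.
\]
The fundamental matrix is $(I+S(t))\diag(U(t),e^{-t}I)$, where $\dot U=A_1U$, $U(0)=I$, and $\dot S=(A_1+I)S+Z$, $S(0)=0$. Both $U$ and $S$ are bounded for $t\leq0$.

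Since shears fix the planes of $\calP_\sigma$, the plane $\diag(U(t),e^{-t}I)P(0)$ also approaches $\calP_\sigma$. It is asymptotic to $U(t)(P(0)\cap T_\sigma)\oplus P'$, where $P'$ is the orthogonal projection of $P(0)$ to $T_\sigma^\perp$.

If $\dim\sigma<k$, it follows that $P(0)\supset T_\sigma$ and that $P(0)=T_\sigma\oplus P'\in\calP_\sigma$. In this case admissibility is the same condition at all points of $\sigma^\circ$.

If $\dim\sigma\geq k$, it follows that $P'=0$. Write $P(0)=C(z(0))\Xi$ with $\Xi\subseteq T_\sigma$. By Lemma \ref{lem:model}, $P(t)=C(z(t))\Xi\to C(c_\sigma)\Xi$. This limit is $W_\sigma$, so $\Xi$ is the orthogonal projection of $H^\perp$ to $T_\sigma$. Hence $P(0)=C(z(0))H^\perp$, which is admissible by Lemma \ref{lem:slope}.
\end{proof}

\subsection{Opening a spectral gap}

The eigenvalues of the model at $c_\sigma$ are $\pm1$, so it has a gap of rank $k$ only if $\dim\sigma=k$. Let $H_1\supset\dots\supset H_d$ be subspaces in general position, and $W_{\sigma,i}$ the corresponding planes. These planes and $T_\sigma$ are totally ordered by inclusion. Writing $\Pi$ for orthogonal projection, set
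\begin{equation}
\label{eq:D}
B_\sigma:=\sum_{i=1}^d\Pi_{W_{\sigma,i}}\,,\qquad D:=2\Pi_{T_\sigma}-I+\delta B_\sigma\,,\qquad\delta>0\,.
\end{equation}
The matrix $D$ is symmetric and preserves all these subspaces. Its eigenvalues on $T_\sigma$ exceed those on $T_\sigma^\perp$ by at least $2$. Its eigenvalues on $W_{\sigma,i}$ exceed those on $W_{\sigma,i}^\perp$ by at least $\delta$.

Fix $i$ and drop it from the notation. The constants in the next lemma depend neither on $\delta$ nor on the length of the time interval.

\begin{lem}
\label{lem:passage}
Given $n$, $L$ and $K$, there are $K'$ and $\eta_0>0$ with the following property. Let $P(t)$ be transported on $[t_0,t_1]$ by $\dot u=(D+Z(t)+R(t))u$, where $Z(t)\in\calZ_\sigma$ and $|Z(t)|\leq K$. Suppose that $\eta\leq\eta_0$,
\[
\dist(P(t_0),\calP_\sigma)\leq\eta\,,\qquad\int_{t_0}^te^{-\delta(t-t')}|R(t')|\,dt'\leq\eta\quad\forall t\in[t_0,t_1]\,.
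\]
Then $\dist(P(t_1),\calP_\sigma)\leq K'\eta$.
\end{lem}

\begin{proof}
The matrix $S(t):=-\int_t^{t_1}e^{(t-t')D}Z(t')e^{-(t-t')D}dt'$ lies in $\calZ_\sigma$, has norm at most $K/2$, and solves $\dot S=DS-SD+Z$. The substitution $u=(I+S)\tilde u$ gives $\dot{\tilde u}=(D+\tilde R)\tilde u$ with $|\tilde R|\leq(1+K)^2|R|$. It changes distances to $\calP_\sigma$ by a bounded factor. We may therefore assume $Z=0$.

Let $G_0:W_\sigma\to W_\sigma^\perp$ represent a plane of $\calP_\sigma$ nearest to $P(t_0)$. Then $|G_0|\leq L^k$. As long as $P(t)$ is the graph of a map $G(t)$, this map solves a Riccati equation
\[
\dot G=DG-GD+O\big(|R|(1+|G|)^2\big)\,.
\]
The linear part contracts at rate at least $\delta$. While $|G|\leq L^k+1$, variation of constants gives
\[
G(t)=e^{(t-t_0)D}\,G_0\,e^{-(t-t_0)D}+O(\eta)\,.
\]
For small $\eta_0$ this keeps $|G|<L^k+1$, so the estimate holds up to $t_1$.

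The first term represents a plane of $\calP_\sigma$. Indeed, it is zero if $\dim\sigma\geq k$. If $\dim\sigma<k$, it vanishes on $T_\sigma$ and its singular values are at most those of $G_0$, so \eqref{eq:graph} applies.
\end{proof}

\section{Cell decompositions in general position}
\label{sec:cells}

We return to $\calX$. Let $H_1\supset\dots\supset H_d$ be continuous plane fields of codimensions $0<k_1<\dots<k_d<n$. Let $\calA$ be either empty or an attractor of a smooth vector field $f_0$, with flow $\psi_0^t$ and with a trapping neighborhood $\calU$ on which $f_0\notin H_1$. If $\calA$ is empty, so is $\calU$.

The \emph{$h$-chart} at $x$ is $h^{-1}\exp_x^{-1}$, written in an orthonormal frame. We decompose $\calX\setminus\calA$ into finitely many smoothly parameterized simplices and prisms, which meet along common faces with consistent coordinates $(p,s)$. A prism is parameterized by $\psi_0^{hs}(x)$, where $x$ runs over its base simplex. The next lemma is a quantitative form of Thurston's jiggling \cite{Thu74}.

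\begin{lem}
\label{lem:cells}
There are constants $\Lambda,L$ and a sequence of such decompositions, indexed by $h\to0$, whose prisms lie within distance $O(h)$ of $\calU$, with the following property.

Take any subsequence and any points $x_h$ with $s(x_h)\leq6$. Along a further subsequence, in the $h$-charts at $x_h$, the parameterizations converge in $C^2$ on compact sets to the affine parameterizations of a locally finite cell decomposition of $\R^n$, and the $H_i$ converge to constant subspaces. In the limit, the edges and $\ee$ have length at most $\Lambda$, the functions $p_v$ and $s$ are $\Lambda$-Lipschitz, and \eqref{eq:general} holds for each $H_i$.

If $\calA$ is empty, $L$ depends only on $n$.
\end{lem}

We call such a limit a \emph{flat limit}.

\medskip
\begin{proof}
Take a smooth triangulation of $\calX$ in which $\calU$ is a subcomplex. Parameterize its simplices by regular Euclidean simplices of a common side $a$, with bi-Lipschitz constant $\Lambda_0$. If $\calA$ is empty, we use the following known fact: \emph{every closed Riemannian $n$-manifold has such a triangulation with $\Lambda_0$ depending only on $n$}. It follows from the thick Delaunay triangulations of \cite{BDG18} and the distortion bound of \cite{DVW15}. See also \cite{Bow}.

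Apply the edgewise subdivision of order $q$ \cite{EG00}, and put $h:=a/q$. It is compatible across faces. Its simplices are copies, scaled by $h$, of simplices from a finite list depending only on $n$. In $h$-charts the parameterizations are uniformly bi-Lipschitz, and their second derivatives are $O(h)$. The barycentric coordinates are uniformly Lipschitz. By a volume count, the number of simplices at a vertex is bounded in terms of $n$ and $\Lambda_0$. So flat limits exist, and they are triangulations of $\R^n$.

Choose vectors $b_v\in T_v\calX$ of length at most $\kappa h$, and extend each near its vertex $v$ by radial parallel transport. Define
\[
\Phi(x):=\exp_x\Big(\sum_vp_v(x)\,b_v(x)\Big)\,.
\]
In $h$-charts, $\Phi$ differs from the identity by a map of size and Lipschitz constant $O(\kappa)$, and on each simplex it is $C^2$-close to an affine map. For small fixed $\kappa$, it is therefore a homeomorphism, and the image triangulation has the same properties as before.

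The same reasoning applies to $\Phi|_{\bd\calU}$ followed by the projection to $\bd\calU$ along the trajectories of $f_0$. Hence, for small $\kappa$, the set $\Phi(\bd\calU)$ is a uniformly Lipschitz graph over $\bd\calU$ in flow-box coordinates. The prisms over its simplices fill $\Phi(\calU)\setminus\calA$, and we use them in place of the simplices that meet the interior of $\Phi(\calU)$. In a flat limit they become Euclidean prisms with $\ee=\lim f_0(x_h)$.

It remains to choose the $b_v$. Treat the vertices one at a time, working in the $h$-chart at the current vertex $v$. Consider each $i$ and each simplex formed by $v$ and by vertices $v_0,\dots,v_{j-1}$ already moved, with $1\leq j\leq k_i$. Keep the new position of $v$ at distance at least $\theta$ from
\[
\mathrm{aff}(v_0,\dots,v_{j-1})+H_i(v)\,.
\]
If the simplex lies in $\bd\calU$ and $j<k_i$, do the same with $H_i(v)+\R f_0(v)$ in place of $H_i(v)$. These are boundedly many proper affine subspaces. For small $\theta$, their $\theta$-neighborhoods do not cover the ball of radius $\kappa$, so the choice is possible. We also take $\theta\leq\dist(f_0,H_1)$ on $\calU$.

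In a flat limit, take a cell of dimension at most $k_i$. List the basis $v_1-v_0,v_2-v_0,\dots$ in the order in which the vertices were moved, preceded by $\ee$ for a prism. After projection along $H_i$, each of these vectors is at distance at least $\theta$ from the span of the preceding ones. Their lengths are bounded, so \eqref{eq:general} follows. If $\calA$ is empty, all constants depend only on $n$ and $\Lambda_0$.
\end{proof}

\section{Dominated flows on closed manifolds}
\label{sec:main}

We now state the main results in full.

\begin{thm}
\label{thm:main}
Let $F_1\subset\dots\subset F_d$ be continuous plane fields of ranks $0<k_1<\dots<k_d<n$ on a closed manifold $\calX$. There is a smooth Morse-Smale vector field without closed orbits that has a global dominated splitting $W_i\oplus N_i$ of each rank $k_i$, with each $W_i$ as uniformly close to $F_i$ as desired.
\end{thm}

Given a splitting $T\calX=E_1\oplus\dots\oplus E_{d+1}$, take $F_i:=E_1\oplus\dots\oplus E_i$. The bundles $W_i\cap N_{i-1}$, with $N_0=W_{d+1}=T\calX$, form a dominated splitting. It is homotopic to the given one, because the complements of a subspace form an affine space. In particular, every closed parallelizable manifold, such as $S^3$, $S^7$ or $SO(3)$, carries a flow with a dominated splitting into lines.

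\begin{thm}
\label{thm:extension}
Let $\calA\subset\calX$ be an attractor of a smooth vector field $f_0$, with a dominated splitting $W\oplus N$ of rank $k$ over $\calA$. Assume that $f_0(x)\notin N(x)$ for all $x\in\calA$. The following are equivalent.
\begin{itemize}
\item[(a)] $W$ extends to a continuous field $F$ of $k$-planes on $\calX$.
\item[(b)] Some smooth vector field $f$ on $\calX$, equal to $f_0$ near $\calA$, has a global dominated splitting of rank $k$.
\end{itemize}
Given $F$, one can choose $f$ with dominant bundle homotopic to $F$ and with finitely many fixed points, all hyperbolic. Moreover, every trajectory outside $\calA$ converges backward to a fixed point, and forward to a fixed point or to $\calA$.
\end{thm}

The hypothesis holds for every normally hyperbolic attractor without fixed points, since then $W=T\calA$ contains $f_0$.

\medskip
\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:extension}]
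Uniqueness of dominated splittings gives (b)$\Rightarrow$(a). One construction proves the remaining statements.

\medskip
\underline{Choice of the data}.
For Theorem \ref{thm:main}, let $\calA$ be empty. By approximation we may assume that the $F_i$ are smooth. Put $H_i:=F_i^\perp$, $F_0:=0$ and $F_{d+1}:=T\calX$. Given $0<\varepsilon<1$, multiply lengths in $F_i\cap F_{i-1}^\perp$ by $\varepsilon^{-i}$, keeping these bundles orthogonal. We work in this stretched metric until the last step.

For Theorem \ref{thm:extension}, let $d=1$. Take a trapping neighborhood $\calU'$ on which the bundle $N$ of Remark \ref{rem:basin} is defined, is transverse to $F$, and does not contain $f_0$. Extend $N|_{\calU'}$ to a continuous complement $H_1$ of $F$ on $\calX$, and put $\calU:=\psi_0^1(\calU')$.

In both cases take the decompositions of Lemma \ref{lem:cells}. The constant $\bar g$ is fixed next, in terms of $\Lambda$ and $L$, as specified in the step on domination. Finally $h$ is taken small. Below, $o(1)$ refers to $h\to0$, and lengths are measured in $h$-charts.

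\medskip
\underline{The vector field}.
Equation \eqref{eq:model} in cell coordinates defines a Lipschitz vector field that is smooth on each cell. It equals $h\bar gf_0$ for $s\geq5$, and we extend it to $\calA$ by that formula. Mollify it at a sufficiently small scale, leaving it unchanged for $s\geq6$ and on $\calA$. The resulting smooth field $X_h$ is within $o(1)$ of the original one. Its Jacobian at any point is within $o(1)$ of the convex hull of the original Jacobians at distance $o(1)$.

In a flat limit, $X_h\to X$ locally uniformly, with locally bounded Jacobians. The conditions \eqref{eq:jac} are affine in $A$, so they survive convex combinations. Hence
\begin{equation}
\label{eq:limit}
\begin{array}{c}
\text{if }z_h\to z\in\sigma^\circ\text{ and }s(z)<4,\text{ then}\\
\text{every limit point of }\partial X_h(z_h)\text{ satisfies \eqref{eq:jac}}.
\end{array}
\end{equation}

Let $\calB_\sigma(r)$ be the ball of radius $r$ about $c_\sigma$. Choose $r_0$ so small that, in every flat limit, the balls $\calB_\sigma(3r_0)$ are disjoint and lie in $s<2$, and $\calB_\sigma(3r_0)$ meets $\tau^\circ$ only if $\sigma$ is a face of $\tau$.

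For a cell $\sigma$ of the $h$-th decomposition, use the $h$-chart at $c_\sigma$. Define $T_\sigma$, $W_{\sigma,i}$ and $B_\sigma$ from the subspaces $H_i(c_\sigma)$ and the linearization at $c_\sigma$ of the parameterization. By Lemma \ref{lem:model} and passage to flat limits, there are a constant $K$ and positive numbers $\nu_h\to0$ such that, for all $\sigma$ and all $|z|\leq r_0$,
\begin{equation}
\label{eq:local}
\begin{gathered}
|X_h(0)|\leq\nu_h\,,\qquad\partial X_h(z)=2\Pi_{T_\sigma}-I+Z(z)+R(z)\,,\\
Z(z)\in\calZ_\sigma\,,\qquad|Z(z)|\leq K\,,\qquad|R(z)|\leq K|z|+\nu_h\,.
\end{gathered}
\end{equation}
Reduce $r_0$ so that $(K+2)Kr_0\leq1/4$. Put $\delta:=\sqrt{\nu_h}$. Let $\zeta$ be a fixed bump function that equals $1$ for $|z|\leq r_0$ and vanishes for $|z|\geq2r_0$. Define
\[
f_h(z):=X_h(z)+\delta\,\zeta(z)\,B_\sigma z
\]
in the chart of each cell, and $f_h:=X_h$ elsewhere. Since $\delta\to0$, the fields $f_h$ also converge to $X$ in flat limits and satisfy \eqref{eq:limit}. On $\calB_\sigma(r_0)$ we have $\partial f_h=D+Z+R$, with $D$ as in \eqref{eq:D}.

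\medskip
\underline{The fixed points}.
For small $h$, the average of $\partial f_h$ over a segment in $\calB_\sigma(r_0)$ has the form $M+R'$. Here $M=2\Pi_{T_\sigma}-I+Z'$ with $Z'\in\calZ_\sigma$, $|Z'|\leq K$, and $(K+2)|R'|\leq1/2$. Since $M^2=I$, these averages have uniformly bounded inverses. Write $f_h(z)=f_h(0)+\bar A(z)z$, where $\bar A(z)$ is such an average. Brouwer's theorem, applied to $z\mapsto-\bar A(z)^{-1}f_h(0)$, gives a zero $z_\sigma=O(\nu_h)$ of $f_h$.

Along a trajectory in the ball, write $z-z_\sigma=a+b$ with $a\in T_\sigma$ and $b\in T_\sigma^\perp$. The same form of the averages gives, almost everywhere,
\begin{equation}
\label{eq:monotone}
\frac{d}{dt}\big(|a|-(K+1)|b|\big)\geq\tfrac12|z-z_\sigma|\,.
\end{equation}
So, for fixed $r\leq r_0$ and small $h$,
\begin{equation}
\label{eq:integrable}
\int|z(t)-z_\sigma|\,dt=O(r)
\end{equation}
over any time interval spent in $\calB_\sigma(r)$. In particular, a half-trajectory contained in $\calB_\sigma(r_0)$ converges to $z_\sigma$.

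We have $\partial f_h(z_\sigma)=D+Z+O(\nu_h)$. The equation $DS-SD+Z=0$ has a solution $S\in\calZ_\sigma$ with $|S|\leq K/2$, and then $D+Z=(I+S)D(I+S)^{-1}$. Since $D$ is symmetric, $\delta\to0$ and $\nu_h=o(\delta)$, the fixed point $z_\sigma$ is hyperbolic, and the $k_i$ largest real parts of its eigenvalues are separated from the others. The corresponding invariant subspaces satisfy
\begin{equation}
\label{eq:eigen}
W^*_{\sigma,i}=W_{\sigma,i}+o(1)\,,\qquad N^*_{\sigma,i}=(I+S)W_{\sigma,i}^\perp+o(1)\,.
\end{equation}

\medskip
\underline{Convergence of trajectories}.
Fix $r<r_0/2$. By Lemma \ref{lem:model} and passage to flat limits, there is $c(r)>0$ such that, for small $h$, the function $V$ increases by at least $c(r)$ in unit time from every point of $\{s\leq6\}$ outside the balls $\calB_\sigma(r)$. Since $V$ is bounded on $\{s\leq6\}$, each stay in this region outside the balls has a duration bounded independently of $h$.

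Consider a piece of trajectory that leaves $\calB_\sigma(r)$, then leaves $\calB_\sigma(r_0)$, and ends on its first entry into some $\calB_\tau(r)$. A flat limit of such pieces crosses the shell $r_0/2\leq|z|\leq r_0$. So $V$ increases along it by a positive amount bounded below independently of $r$. On each ball of radius $r$, the function $V$ varies by $O(r)$. Taking first $r$ and then $h$ small, we obtain $V(c_\tau)>V(c_\sigma)$ for every such piece.

A trajectory therefore contains finitely many such pieces. Every half-trajectory in $\{s\leq6\}$ eventually stays in one ball $\calB_\sigma(r_0)$ and converges to $z_\sigma$. By \eqref{eq:monotone}, no nonconstant full trajectory stays in one ball. Hence $V(c_\sigma)$ increases strictly along connections between fixed points, and there are no cycles. Trajectories cross $s=6$ only in the direction of increasing $s$, and then converge to $\calA$.

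\medskip
\underline{The dominant planes are admissible}.
Fix $i$ and drop it from the notation. Choose a smooth $\lambda$ whose value at each $z_\sigma$ lies in the spectral gap of rank $k$. Near $\calA$, let it be the function given by Lemma \ref{lem:criterion} for $h\bar gf_0$. Define $W(x)$ as in that lemma, for the flow of $f_h$.

We use a standard fact on linear equations whose matrix converges to a hyperbolic one \cite{Cop78}. If $\psi^t(x)\to z_\sigma$ as $t\to-\infty$, the vectors with bounded backward $\Psi$-orbit form a $k$-plane, they tend to zero, and the images of this plane tend to $W^*_\sigma$. The same holds in forward time with $n-k$ and $N^*_\sigma$. In particular, $W$ is an invariant field of $k$-planes, although we do not yet know that it is continuous.

\smallskip
\emph{Claim. In a flat limit, if $z_h\to z$ with $s(z)\leq3$ and $W(z_h)\to P$, then $P$ is admissible at $z$.}
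\smallskip

Let $z\in\sigma^\circ$. We argue by descending induction on $\dim\sigma$. Center the charts at the centers of the cells that converge to $\sigma$. After rotations tending to the identity, we may assume that $T_\sigma$ and all the $W_{\sigma,i}$ coincide with their limits.

The trajectories $z_h(t)$, $t\leq0$, converge locally uniformly to the trajectory $z(t)$ of $X$, which tends backward to $c_\sigma=0$. Along a subsequence, $\partial f_h(z_h(t))$ converges weakly on bounded intervals to a bounded $A(t)$. By \eqref{eq:limit}, $A(t)$ satisfies \eqref{eq:jac} almost everywhere. The fundamental matrices converge locally uniformly, so $W(z_h(t))$ converges to the plane $P(t)$ transported from $P$ by $A(t)$. By Lemma \ref{lem:along}, it suffices to show that $P(t)$ approaches $\calP_\sigma$ as $t\to-\infty$.

Let $\omega(r)$ be the largest distance from $\calP_\sigma$ of a plane admissible at a point of the closed ball of radius $r$. Admissibility is closed, so $\omega(r)\to0$ as $r\to0$. Fix a small $r$ and a time $t_1\leq0$ with $|z(t_1)|<r$. We find $t_0\leq t_1$, depending on $h$, such that $|z_h(t)|\leq r$ on $[t_0,t_1]$ and
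\[
\dist\big(W(z_h(t_0)),\calP_\sigma\big)\leq\omega(r)+o(1)\,.
\]
If $|z_h(t)|<r$ for all $t\leq t_1$, then $z_h(t)\to z_\sigma$ backward, and by \eqref{eq:eigen} any sufficiently negative $t_0$ will do. Otherwise let $t_0$ be the last time of entry into the ball before $t_1$. Any limit $z'$ of the entry points satisfies $|z'|=r$ and $\langle X(z'),z'\rangle\leq0$. On $\sigma$ we have $X(z')=z'+O(r^2)$, so $z'\notin\sigma$. Thus $z'$ lies in the interior of a cell of higher dimension, and the induction hypothesis gives the bound. For $\dim\sigma=n$ this second case cannot occur for small $h$, which starts the induction.

By \eqref{eq:local} and \eqref{eq:integrable}, for $t\in[t_0,t_1]$,
\[
\int_{t_0}^te^{-\delta(t-t')}|R(z_h(t'))|\,dt'
\leq K\int_{t_0}^{t_1}|z_h-z_\sigma|\,dt'+\frac{K|z_\sigma|+\nu_h}{\delta}=O(r)+o(1)\,.
\]
Apply Lemma \ref{lem:passage} and let $h\to0$. We get $\dist(P(t_1),\calP_\sigma)=O(r+\omega(r))$. This holds for every small $r$ and all sufficiently negative $t_1$, and the claim follows.

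\medskip
\underline{Domination}.
By the claim, for small $h$,
\begin{equation}
\label{eq:transverse}
J(W(x))\geq\tfrac12L^{-k}\qquad\text{whenever }s(x)\leq3\,,
\end{equation}
where $J$ refers to $H(x)$. In a flat limit, the layer $3\leq s\leq6$ is crossed in time $3/\bar g$. The Jacobians in this layer are bounded independently of $\bar g$, because $g$ is constant near it. We take $\bar g$ so large that crossing the layer changes $J$ by less than $L^{-k}/4$. Then, for small $h$, $W$ is transverse to $H$ on $\{s\leq6\}$. For $s\geq6$ and on $\calA$, the bundle $H=N$ is invariant. So $W$ is transverse to $H$ everywhere.

The dimension hypotheses of Lemma \ref{lem:criterion} hold on all of $\calX$, by the fact quoted from \cite{Cop78} and by Remark \ref{rem:basin}. Suppose that a nonzero $u\in T_x\calX$ has a bounded $\Psi$-orbit. Then $x\notin\calA$ and $u\in W(x)$. The trajectory of $x$ cannot converge to $\calA$, by transversality and Remark \ref{rem:basin}. So it converges to some $z_\sigma$, and the direction of $\Psi^tu$ approaches $N^*_\sigma$.

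Suppose this happened for a sequence $h\to0$. Take points far along these trajectories and pass to a flat limit. By the claim and \eqref{eq:eigen}, some plane of $\calP_\sigma$ would meet $(I+S)W_\sigma^\perp$ nontrivially, for a shear $I+S$. This is impossible, since the planes of $\calP_\sigma$ are fixed by shears and are graphs over $W_\sigma$.

Thus, for small $h$, Lemma \ref{lem:criterion} gives a global dominated splitting of each rank $k_i$, with dominant bundle $W_i$ transverse to $H_i$.

\medskip
\underline{End of the proof}.
For Theorem \ref{thm:extension}, take $f:=f_h/(h\bar g)$. Its dominant bundle and $F$ are both complements of $H_1$, so they are homotopic.

For Theorem \ref{thm:main}, \eqref{eq:transverse} holds everywhere. Write $u\in W_i$ as $u'+u''$ with $u'\in F_i$ and $u''\in H_i$. Then $|u''|\leq2L^n|u'|$ in the stretched metric, hence
\[
|u''|\leq2L^n\varepsilon\,|u'|
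\]
in the original metric. Since $L$ depends only on $n$, the bundle $W_i$ is as close to $F_i$ as desired.

All limit sets of $f_h$ belong to a finite set of hyperbolic fixed points, and there are no cycles. So these points form the chain recurrent set, and this remains true after a small $C^1$ perturbation. By the Kupka-Smale theorem \cite{PdM82}, an arbitrarily small smooth perturbation is Morse-Smale. The dominated splittings persist and move arbitrarily little.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
A continuous field of solid, pointed, convex cones has a nowhere zero section, by a partition of unity. So $\chi(\calX)=0$ is necessary. If $\chi(\calX)=0$, continuous unit vector fields exist by Hopf's theorem. Apply Theorem \ref{thm:main} to the line field spanned by any one of them. The nearby dominant bundle inherits an orientation, and Remark \ref{rem:cone} concludes.
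\end{proof}

The closest earlier construction that we know is the example of Gourmelon and Potrie on the two-torus, described in \cite[Section 7]{CT16}. It shows that a global dominated splitting is compatible with zero entropy. In dimension three there are general existence results for projectively Anosov flows \cite{ADN12}. There the splitting lives in the quotient of the tangent bundle by the direction of the flow, and it need not give a contracted cone field in $T\calX$.

\section{Limit cycles and strange attractors}
\label{sec:attractors}

We use the following consequence of Hopf's theorem. Suppose that $\chi(\calX)=0$. Then a nowhere zero vector field on a compact domain with connected complement extends to a nowhere zero vector field on $\calX$. Indeed, a generic extension has finitely many zeros, with total index zero. They can be enclosed in a ball in the complement and cancelled there.

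\begin{cor}
\label{cor:cycles}
Let $n\geq3$ and $\chi(\calX)=0$. Given finitely many hyperbolic attracting limit cycles of a smooth vector field $f_0$, there is a system that equals $f_0$ near them and is strictly differentially positive on all of $\calX$.
\end{cor}

\begin{proof}
The union of the cycles is an attractor with $W=\R f_0$. A thin tubular neighborhood has connected complement, so $W$ extends to an oriented line field. Apply Theorem \ref{thm:extension} and Remark \ref{rem:cone}.
\end{proof}

Thus every link in $S^3$ or $SO(3)$ consists of attracting limit cycles of some strictly differentially positive system.

On special manifolds, chaotic examples are immediate: the suspension of the automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ of the torus contracts a cone field around its unstable direction. The next result shows that no choice of closed state manifold of dimension at least three excludes them, unless it excludes strict differential positivity altogether.

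\begin{cor}
\label{cor:strange}
Let $n\geq3$ and $\chi(\calX)=0$. Then $\calX$ carries a strictly differentially positive system with a transitive hyperbolic attractor of positive entropy.
\end{cor}

\begin{proof}
We enclose the strange attractor in a repeller and apply Theorem \ref{thm:extension} in reversed time.

Start with Smale's derived-from-Anosov map of $\mathbb{T}^2$ for the matrix above \cite[Section 17.2]{KH95}. It has the form $(x,y)\mapsto(a(x,y),\mu y)$ in eigencoordinates, where $\mu=(3+\sqrt5)/2$ and $a=2x$ near the origin. The complement $\Omega$ of the unstable set of the origin is a transitive hyperbolic attractor of positive entropy. We make two changes within a small neighborhood of the origin where the map is linear.

First change $a$, keeping $\partial_xa>0$, so that $a=b(x)$ on a small box $\calD$ about the origin. Here $0<b'<\mu$, $b(x)=2x$ near the vertical sides of $\calD$, and $b$ has exactly three fixed points $0,\pm x_0$, with $b'(0)<1$. The box is backward invariant. The horizontal direction is still invariant, and its Lyapunov exponent is less than $\log\mu$ for every invariant measure. Recall that a strict inequality for all invariant measures gives a uniform inequality for long time averages. The graph transform therefore yields a unique continuous invariant line field $E$ transverse to the horizontal. It is oriented by $dy$, and it is vertical on $\calD$.

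Second, in a much smaller neighborhood of the origin, replace $\mu y$ by a function $c(x,y)$ with $\partial_yc>0$. Choose it so that $c(0,\cdot)$ has exactly three fixed points, all hyperbolic: $0$ is attracting and $\pm y_0$ are repelling. The resulting diffeomorphism $\varphi$ still preserves $E$ and its orientation, and still has $\Omega$ as an attractor.

The origin is now a sink. The complement $Y$ of its basin is an attractor for $\varphi^{-1}$ and contains $\Omega$. Every ergodic measure on $Y$ is carried by $\Omega$ or by one of the points $(\pm x_0,0)$, $(0,\pm y_0)$. For each of them, the exponent along $E$ is positive and larger than the other exponent. Hence, on $Y$, the bundle $E$ is uniformly expanded and dominates an invariant complement.

Suspend $\varphi$ and remove the closed orbit through the origin. What remains is the complement of the figure-eight knot \cite{BW83}, an open subset of $\R^3$. If $n>3$, take the product with $\dot w=\epsilon(|w|^2-1)w$ on $\R^{n-3}$, with $\epsilon>0$ small. Let $\calA$ be the product of the suspension of $Y$ with the closed unit ball. For the reversed flow, $\calA$ is an attractor with a dominated splitting of rank $n-1$, whose bundle $N=E$ does not contain the vector field.

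Place this model in a chart of $\calX$ and cut the vector field off away from $\calA$. The product of a large knot exterior with a ball is a compact neighborhood of $\calA$ with connected complement, and $E$ is defined on it. So $E$ extends to an oriented line field on $\calX$, and its invariant complement over $\calA$ extends to a complementary plane field. Apply Theorem \ref{thm:extension} and reverse time again. The resulting flow has a global dominated splitting of rank one with orientable dominant bundle, so Remark \ref{rem:cone} applies. The suspension of $\Omega$, at $w=0$, is the required attractor.
\end{proof}

\section{Why approximation?}
\label{sec:why}

Neither the cone field nor the Perron-Frobenius vector field can be prescribed exactly in general. Both facts are visible on the torus, where the average of $\partial\psi^t$ is the identity for every flow.

No flow on $\mathbb{T}^n$ strictly contracts a constant cone $\calK$. Otherwise, for large $t$ and a nonzero boundary vector $u$, all the vectors $\partial\psi^t(x)u$ would lie in the interior of $\calK$. So would their average, which is $u$.

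Now let $\mathbf{w}$ be a constant unit vector field of irrational slope on $\mathbb{T}^2$, and suppose that it spans the dominant bundle of a flow. Let $\alpha$ be a nonzero constant one-form with $\alpha(\mathbf{w})=0$. Invariance gives $(\psi^t)^*\alpha=\rho\alpha$ for a function $\rho$. This form is closed, so $\rho$ is constant along the dense orbits of $\mathbf{w}$, and averaging gives $\rho=1$. Vectors of $N$ therefore keep their length up to a bounded factor. By domination, $\mathbf{w}$ is expanded exponentially. Then $\psi^t$ expands area everywhere for large $t$, which is impossible. So $\mathbf{w}$ is a limit of Perron-Frobenius vector fields but is not one itself.

\section{Conclusions}
\label{sec:conclusions}

On a closed manifold, the existence of a flow that contracts a cone field of given rank depends only on the tangent bundle. The dominant directions can be prescribed with arbitrary accuracy. Alternatively, a normally hyperbolic attractor without fixed points can be kept unchanged, provided that its tangent bundle extends.

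Two questions remain. The construction uses many fixed points, and we have no estimate of how few would suffice. It also needs $f_0\notin N$ to put the prisms in general position. Theorem \ref{thm:extension} therefore does not cover the attractors made of fixed points and connecting arcs that are treated in \cite{FMS15}, and we do not know whether (a) implies (b) for all of them.

\end{document}
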